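# Exact optimization and separation for the complete ILP model of branched water networks with concave tank costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost design of a branched water network involves pipes, tanks and pumps, which interact through the pressure requirements. Hooda, Mahajan and Damani proved that two separate blocks of their Integer Linear Program (ILP) for this problem have tight linear relaxations. Their overall model is not tight. This paper treats the convex hull of the designs that satisfy all the constraints, pressures included. Suppose that the tank cost is concave and that pumps are absent or have no minimum size. We show that exact linear optimization and separation over this hull take time $n^{\log_2 q}$ times a polynomial in the input length. Here $n$ is the number of nodes, $q$ is the smaller of the number of rows in the tank cost table and $2^\Delta$, and $\Delta$ is the largest number of children of a node. The time is thus polynomial for a fixed table on arbitrary trees, and for arbitrary concave tables on trees of bounded degree. Linear optimization becomes NP-hard if either supposition is dropped. For every nonnegative nondecreasing table and every minimum pump size, the least cost has a fully polynomial approximation scheme.

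**Keywords.** Water Distribution; Integer Linear Program; Convex Hull; Tank Configuration Selection; Dynamic Programming.

## 1. Introduction

A rural water scheme usually has the shape of a tree. A primary network carries water from the source to elevated tanks, and secondary networks carry it from the tanks to the villages. A few large tanks are cheaper than many small ones. However, a tank passes on only the head given by its own height, so a large secondary network needs wide pipes or pumps. Tanks and pipes must therefore be chosen together.

The pipe problem alone is well understood. It is NP-hard when each link must have a single diameter [1]. On a tree whose links may be split into segments it is a linear program [2, 3]. Hooda and Damani [4] added the choice of tanks to the split-pipe problem, obtaining the ILP used in the JalTantra system.

The closest earlier work is that of Hooda, Mahajan and Damani [5], who strengthened this ILP three times. In their final formulation, model 4, the tank cost block and the tank configuration block are each tight [5, Propositions 3 and 5]. They point out that the model as a whole is not. On their eight networks its relaxation reaches only about 39% to 65% of the optimum [5, Table 1], and branch and bound closes the gap. We know of no earlier polynomial-time algorithm for the joint problem. Related location problems on trees arise in telecommunications [6], but they have no pressure constraints.

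We pass from single blocks to the whole model. Assume a concave tank cost and no minimum pump size, and assume that the table or the degree is of bounded size. Theorem 1 then finds an optimal design in polynomial time. It also cuts off, in polynomial time, any point outside the convex hull of the feasible designs. These assumptions fit the setting studied in [5]: the table illustrated there is concave, and the experiments price only pipes and tanks, on trees with at most five children per node.

The algorithm computes the cost of each subtree as a function of the head supplied to it. Such recursions are known to be efficient for total variation [7], for quadratic problems with indicators [8] and for box-constrained quadratic problems [9]. A parametric choice of subtree with linear weights is treated in [10]. In the polynomial cases of [7–9], the number of pieces grows additively along the tree. Here each link brings a minimum of two functions, so a node-by-node count is exponential in the depth. The same obstacle is noted in [7] for truncated total variation. Our main step is a global count. We show that the optimal tank configurations can follow one another only in a restricted order as the head rises, and that this order admits few configurations.

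Section 2 states the model. Section 3 merges its blocks, apart from the pressure constraints, into one explicit tight formulation. Section 4 states the main theorem and gives the recursion, and section 5 proves the theorem. Section 6 deals with general tables and pumps, and section 7 concludes.

## 2. Initial model (model 4)

### 2.1 Problem formulation

**Inputs**

- A tree with source $0$, of given head $h_0$, and $n$ other nodes. Node $v$ has children $C_v$ and subtree $T_v$, which includes $v$. The link entering $v$ is called link $v$. We put $\Delta=\max_{v\ne0}|C_v|$.
- Nodes: elevation $E_v$, minimum pressure $PR_v$ and demand $DE_v\ge0$. The demand of $T_v$ is $W_v$, and the total demand is $DE$.
- Links: length $L_v$, valve loss $VH_v$, and unit headlosses $HL^p_{vj},HL^s_{vj}$ for each of $NP$ diameters. The superscripts mean primary and secondary.
- Pumps: head gains $\mu^p_v,\mu^s_v$ per unit power, and size limits $0\le PP_{min}\le PP_{max}$. We put $PP_v=PP_{max}$ if link $v$ may have a pump, and $PP_v=0$ otherwise.
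- Tanks: height limits $t_{min}\le t_{max}$ and a table with $NE$ rows. Row $k$ charges $\alpha_k+\beta_kd$ for a capacity $d\in[LO_k,UP_k]$. The least applicable charge is $K(d)$, which is $+\infty$ if no row applies.

All these coefficients are rational, as they are when passed to an ILP solver. The table is *concave* if

$$K(d)=\min_k(\alpha_k+\beta_kd)\qquad\text{for all }0\le d\le DE.$$

**Objective**

- Minimize the cost of pipes, tanks, pumps and energy. This is a linear function, with nonnegative coefficients, of the variables below.

### 2.2 Model details

**Variables.** For $v\ne0$, the binary variable $f_v$ is 1 if link $v$ is primary, in which case node $v$ is also called primary. The continuous variables are the segment lengths $l^p_{vj},l^s_{vj}$, pump powers $p^p_v,p^s_v$, tank cost $\tau_v$, tank height $t_v$ and head $h_v$.

The allocation variables of model 4 are linear in $f$. Indeed, equations (16), (56) and (62) of [5] give $s_{vv}=f_v$, and $s_{vm}=f_v-f_c$ for $c\in C_v$, $m\in T_c$. We eliminate them. As in section 6 of [5], the links leaving the source are primary.

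**Constraints.** For all $v\neq0$ and $c\in C_v$:

$$f_v\in\{0,1\},\qquad f_c\le f_v,\qquad f_v=1\ \text{ if }v\in C_0,\tag{1}$$

$$\tau_v\ge K(d_v),\qquad\text{where } d_v=f_vDE_v+\sum_{c\in C_v}(f_v-f_c)W_c,\tag{2}$$

$$\sum_jl^p_{vj}=L_vf_v,\qquad \sum_jl^s_{vj}=L_v(1-f_v),\qquad l^p,l^s\ge0,\tag{3}$$

$$0\le p^p_v\le PP_vf_v,\qquad 0\le p^s_v\le PP_v(1-f_v),\tag{4}$$

$$p^p_v+p^s_v=0\quad\text{or}\quad p^p_v+p^s_v\ge PP_{min}.\tag{5}$$

With $u$ the parent of $v$, the hydraulic constraints are

$$hl_v=\sum_j(HL^p_{vj}l^p_{vj}+HL^s_{vj}l^s_{vj})-\mu^p_vp^p_v-\mu^s_vp^s_v+VH_v,\tag{6}$$

$$h_v=\begin{cases}E_u+t_u-hl_v&\text{if }u\ne0,\ f_u=1,\ f_v=0,\\ h_u-hl_v&\text{otherwise,}\end{cases}\tag{7}$$

$$t_{min}\le t_v\le t_{max},\qquad h_v\ge E_v+t_v+PR_v.\tag{8}$$

A *design* is a vector $x=(f,l^p,l^s,p^p,p^s,\tau)$ that satisfies (1)–(8) for some heads and heights. Let $\mathcal P$ be the convex hull of the designs. A model is *tight overall* if its linear relaxation projects exactly onto $\mathcal P$.

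## 3. Joint tank improvement

### 3.1 Initial model

Model 4 charges $\sum_k(\alpha_ke_{vk}+\beta_kz_{vk})$ for the tank at $v$, where the $e_{vk}$ are binary and

$$LO_ke_{vk}\le z_{vk}\le UP_ke_{vk},\qquad\sum_ke_{vk}=1,\qquad\sum_kz_{vk}=d_v.$$

**Proposition 1** *The optimum can exceed the relaxation value of model 4 by a factor of at least $n$, even with a two-row concave table and no pumps.*

*Proof* Attach $n$ nodes of unit demand directly to a source with ample head, using pipes of zero cost. Let $K(d)=d$ on $[0,1]$ and $K(d)=1$ on $[1,n]$. The optimum is $n$. The relaxation admits $(e_{v1},e_{v2})=(1-1/n,1/n)$ and $(z_{v1},z_{v2})=(0,1)$ at every node, with total cost 1. □

### 3.2 Improved model (model 5)

For a concave table, the choice of row can be tied to the choice of branches served. This is an instance of the standard passage from a dynamic program to a formulation [11].

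**Variables.** Now $e_{vk}=1$ means that $v$ is primary and uses row $k$. For $c\in C_v$, $y_{ck}=1$ means that, in addition, $c$ is secondary.

**Constraints.** Model 5 replaces the tank cost block by

$$\sum_ke_{vk}=f_v,\quad e_{vk}\ge0,\quad \sum_ky_{ck}=f_v-f_c,\quad 0\le y_{ck}\le e_{vk},\tag{9}$$

$$\tau_v\ge(1-f_v)K(0)+\sum_k\Big[(\alpha_k+\beta_kDE_v)e_{vk}+\beta_k\sum_{c\in C_v}W_cy_{ck}\Big].\tag{10}$$

**Proposition 2** *For a concave table, the linear system (3), (4), (9), (10), with $f_v=1$ for $v\in C_0$, projects onto the convex hull of the solutions of (1)–(4).*

*Proof* A solution of (1)–(4) extends to the system by choosing, at each primary node, a row that attains $K(d_v)$.

Conversely, take a point of the system and draw a configuration from the source downwards. A primary node $v$ takes row $k$ with probability $e_{vk}/f_v$. Each child $c$ then becomes secondary with probability $y_{ck}/e_{vk}$. Children of secondary nodes are secondary. By induction, $c$ is primary with probability $f_v-\sum_ky_{ck}=f_c$.

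Give a primary link the lengths and power $(l^p_v,p^p_v)/f_v$, and give a secondary link $(l^s_v,p^s_v)/(1-f_v)$. Zero denominators arise only with probability zero. Charge a primary node $\alpha_k+\beta_kd_v$ for its drawn row and demand, and charge a secondary node $K(0)$. In both cases add the slack of (10). By concavity, every outcome satisfies (1)–(4). The mean outcome is the given point. □

Thus the blocks treated separately in [5] have a common tight formulation of size $O(n(NE+NP))$. The pressure constraints remain to be included.

## 4. Pressure improvement

### 4.1 Improved model (model 6)

Let $q=\min\{NE,2^\Delta\}$. If $PP_{min}>0$, let $r$ be the number of links that may have a pump. Otherwise let $r=0$. Let $N$ be the binary length of the input, including any given objective or point.

**Theorem 1** *Suppose that the table is concave. Each of the following tasks can be done exactly in time $2^r\,n^{\log_2q}\,N^{O(1)}$.*

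*(a) Given a rational linear objective, find a design that minimizes it, or report that the problem is infeasible or unbounded.*

*(b) Given a rational point, confirm that it lies in $\mathcal P$, or find a linear inequality that is valid for $\mathcal P$ and violated by the point.*

*In particular, the time is polynomial if $r=0$ and either $NE$ or $\Delta$ is bounded.*

Model 6 is model 5 together with the inequalities of $\mathcal P$, generated on demand by (b). It is tight overall. We do not claim that it has polynomially many inequalities.

### 4.2 Cost as a function of head

For task (a), first enumerate the $2^r$ choices in (5). The pump power on each link then ranges over a fixed closed interval.

The objective consists of one term for each link, in $(f_v,l_v,p_v)$, and of terms $\omega_v\tau_v$. If some $\omega_v<0$, the problem is unbounded unless it is infeasible, and feasibility can be tested with the zero objective. So assume that all $\omega_v\ge0$.

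Let $g^p_v(z)$ be the least cost of link $v$ when it is primary and has headloss $z$. Define $g^s_v$ likewise for a secondary link. In each case the pair (headloss, cost) ranges over the sum of a segment and a polygon with at most $NP$ vertices. Hence each $g$ is convex and piecewise linear, with at most $NP$ pieces on a compact interval, and is $+\infty$ elsewhere. Write

$$(g\,\square\,F)(h)=\min_\xi\,[g(h-\xi)+F(\xi)].$$

Put $a_v=E_v+t_{min}+PR_v$. Let $I_v(h)$ be $0$ for $h\ge a_v$ and $+\infty$ otherwise. If link $c$ is secondary, the least cost of this link and of $T_c$, as a function of the head at the inlet of the link, is

$$G_c=g^s_c\,\square\,\Big(I_c+\omega_cK(0)+\sum_{c'\in C_c}G_{c'}\Big).\tag{11}$$

This function is nonincreasing. A primary parent $v$ with head $h$ therefore does best to raise its tank as far as (8) allows, and the branch then costs

$$\sigma_c(h)=G_c(\min\{E_v+t_{max},\,h-PR_v\}).\tag{12}$$

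Let $F_v(h)$ be the least cost of $T_v$, excluding link $v$, when $v$ is primary with head $h$. A primary branch $c$ costs $\pi_c=g^p_c\,\square\,F_c$. For a set $A\subseteq C_v$ of primary children, put

$$\kappa_v(A)=\omega_vK\Big(W_v-\sum_{c\in A}W_c\Big),\qquad \Phi_v(A,h)=\kappa_v(A)+\sum_{c\in A}\pi_c(h)+\sum_{c\in C_v\setminus A}\sigma_c(h).$$

The branches are independent once $h$ and $A$ are fixed. Hence

$$F_v(h)=I_v(h)+\min_{A\subseteq C_v}\Phi_v(A,h),\tag{13}$$

and the optimal value is $\sum_{c\in C_0}\pi_c(h_0)$. Exchanging the minimum over $A$ with the minimum over rows gives

$$F_v=I_v+\min_k\Big[\omega_v(\alpha_k+\beta_kDE_v)+\sum_{c\in C_v}\min\{\pi_c,\ \sigma_c+\omega_v\beta_kW_c\}\Big].\tag{14}$$

A *configuration* of a rooted tree is a connected set of nodes that contains the root. For a configuration $Y$ of $T_v$, let $F_Y$ be defined like $F_v$, but with exactly the nodes of $Y$ primary. Then $F_v=\min_YF_Y$.

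Call a function *simple of size $s$* if it is identically $+\infty$, or if it is $+\infty$ below some $b$ and is continuous, convex and nonincreasing with at most $s$ linear pieces on $[b,\infty)$. Its *breakpoints* are the left ends of these pieces.

Sums of simple functions are simple, and their sizes add. The operation $g\,\square$ adds epigraphs, so it preserves simplicity and adds at most $NP$ pieces. The substitution in (12) adds at most one piece. Counting these contributions over a subtree shows that

$$\text{every }G_c,\ \sigma_c\text{ and }F_Y\text{ is simple of size }(NP+2)n.\tag{15}$$

In particular, $F_v$ is nonincreasing, piecewise linear and lower semicontinuous. It need not be convex or continuous.

## 5. The number of optimal configurations

We show that few of the functions $F_Y$ are needed to form $F_v$. Two facts from the theory of Davenport–Schinzel sequences [12] are used.

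- **(F1)** If a sequence on $s$ symbols has no subsequence $a,b,a,b$ with $a\ne b$, then its symbol changes at most $2s-2$ times.
- **(F2)** The lower envelope of $s$ segments or half-lines has $O(s\log s)$ pieces and can be computed with $O(s\log^2s)$ arithmetic operations.

### 5.1 Regular sequences

Consider a finite sequence of configurations of a rooted tree $T$. In each term, every node of that term carries a label from $\{1,\dots,q\}$. The *trace* of a term $X$ on a set $S$ is $X\cap S$.

The sequence is *regular* if the following conditions hold for any three terms $X,X',X''$, in this order, and any $u\in X\cap X'\cap X''$. Put $J=(X\setminus X')\cap C_u$.

- **(R1)** If $X$ and $X''$ have the same trace on $C_u$ and on $T_c$ for every $c\in J$, then $J=\emptyset$.
- **(R2)** If $u$ has the same label in all three terms, then $X\cap T_c\ne X''\cap T_c$ for every $c\in J$.

**Proposition 3** *A regular sequence on a tree with $n$ nodes contains at most $n^\gamma$ distinct configurations, where $\gamma=3+\log_2q$.*

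**Claim 3.1** *Subsequences of a regular sequence are regular. The traces also form a regular sequence on*

*(i) $T_w$, if every term contains $w$;*

*(ii) $T\setminus T_w$, if no term contains $w$;*

*(iii) $T\setminus T_w$, if $w$ is a child of the root and every term contains $w$.*

*Proof* For subsequences and in cases (i) and (ii), the sets appearing in the remaining conditions are unchanged. In case (iii) only the conditions at the root $u$ could be affected. There $w\notin J$, and equal traces on $C_u\setminus\{w\}$ imply equal traces on $C_u$. □

**Claim 3.2** *A regular sequence has no subsequence $X,X',X,X'$ with $X\ne X'$.*

*Proof* Suppose that $X,X',X$ is a subsequence and that $X\not\subseteq X'$. Take a node $c\in X\setminus X'$ closest to the root. Its parent lies in all three terms, and (R1) fails there. Hence $X\subseteq X'$. In the same way, the subsequence $X',X,X'$ gives $X'\subseteq X$. □

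*Proof of Proposition 3* We use induction on $n$, the case $n=1$ being clear. For $n\ge2$, let $u$ be a deepest node with $|T_u|>n/2$. Put $m=n-|T_u|$, and $n_c=|T_c|$ for $c\in C_u$. The numbers $m$, $1$ and $n_c$ are each at most $n/2$, and together they sum to $n$.

By Claim 3.1(ii), at most $m^\gamma$ distinct configurations omit $u$. From now on consider only the terms that contain $u$. They contain the whole path $w_0,\dots,w_j=u$ from the root.

*Changes outside $T_u$.* The sets $T_{w_i}\setminus T_{w_{i+1}}$, $0\le i<j$, partition $T\setminus T_u$. Let their sizes be $m_i$. By Claim 3.1(i) and (iii), the traces on each of these sets form a regular sequence. By induction, Claim 3.2 and (F1), the $i$th trace changes at most $2m_i^\gamma$ times. So the trace outside $T_u$ changes at most $2m^\gamma$ times.

*Changes inside $T_u$.* Fix a label and keep only the terms in which $u$ has this label. For $c\in C_u$, the traces on $T_c$ take at most $n_c^\gamma+1$ values, counting the empty set. They contain no alternation $Y,Z,Y,Z$ with $Y\neq Z$. For nonempty $Y$ and $Z$ this follows from Claims 3.1 and 3.2. Otherwise the alternation would contain an empty trace between two equal nonempty ones, contrary to (R2).

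By (F1), the trace on $T_c$ changes at most $2n_c^\gamma$ times in this subsequence. Summing over children and then over labels, the number of distinct traces on $T_u$ is at most

$$D=q\Big(1+2\sum_{c\in C_u}n_c^\gamma\Big).$$

Now return to all the terms that contain $u$. By Claims 3.1 and 3.2 and (F1), their trace on $T_u$ changes at most $2D-2$ times.

The total number of distinct configurations is therefore at most

$$m^\gamma+\big(1+2m^\gamma+2D-2\big)\le4q\Big(m^\gamma+1+\sum_cn_c^\gamma\Big)\le4q\,(n/2)^{\gamma-1}n=n^\gamma,$$

because $2^{\gamma-1}=4q$. □

### 5.2 Optimal configurations

**Proposition 4** *For a concave table, each $F_v$ is the minimum of at most $\big((NP+2)n^2+1\big)\,n^{3+\log_2q}$ of the functions $F_Y$.*

We first fix one optimal solution for each head.

- When $\pi_c(h)$ is finite, let $\xi_c(h)$ be the least minimizer of $g^p_c(h-\xi)+F_c(\xi)$. It exists by compactness and lower semicontinuity.
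- When $F_v(h)$ is finite, let $A_v(h)$ be a minimizer in (13) of largest cardinality, with ties broken by a fixed rule.

Define recursively

$$Y_v(h)=\{v\}\cup\bigcup_{c\in A_v(h)}Y_c(\xi_c(h)).$$

By induction, $F_{Y_v(h)}(h)=F_v(h)$. Fix $v$. For $u\in Y_v(h)$, let $\eta_u(h)$ be the head that this solution assigns to $u$. It is obtained by composing the maps $\xi_c$ along the path from $v$ to $u$, and $Y_v(h)\cap T_u=Y_u(\eta_u(h))$.

The first claim is the usual monotonicity of minimizers [13].

**Claim 4.1** *If $h<h'$ and $u\in Y_v(h)\cap Y_v(h')$, then $\eta_u(h)\le\eta_u(h')$.*

*Proof* It suffices to show that each $\xi_c$ is nondecreasing. Suppose that $h<h'$ but $\xi'=\xi_c(h')<\xi=\xi_c(h)$. Convexity of $g=g^p_c$ gives

$$g(h-\xi')+g(h'-\xi)\le g(h-\xi)+g(h'-\xi').$$

Add $F_c(\xi')+F_c(\xi)$ to both sides. The right side becomes $\pi_c(h)+\pi_c(h')$. Hence $\xi'$ is also a minimizer for $h$, contrary to the choice of $\xi$. □

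**Claim 4.2** *The heads at which $F_v$ is finite can be divided into at most $(NP+2)n^2+1$ stages with the following property. If $h<h'$ lie in one stage and $u\in Y_v(h)\cap Y_v(h')$, then each $\sigma_c$ with $c\in C_u$ is affine or identically $+\infty$ on $[\eta_u(h),\eta_u(h')]$.*

*Proof* Consider the pairs $(u,b)$ in which $b$ is a breakpoint of $\sigma_c$ for some $c\in C_u$. By (15) there are at most $(NP+2)n^2$ of them. Let $Z(h)$ consist of the pairs for which some $\bar h\le h$ has $u\in Y_v(\bar h)$ and $\eta_u(\bar h)\ge b$. The set $Z(h)$ grows with $h$. Let the stages be the sets on which it is constant.

If $u\in Y_v(h)$, Claim 4.1 shows that $(u,b)\in Z(h)$ exactly when $\eta_u(h)\ge b$. Within a stage, therefore, no such breakpoint lies in $(\eta_u(h),\eta_u(h')]$. □

**Claim 4.3** *For increasing heads $h_1<\dots<h_m$ in one stage, the sequence $Y_v(h_1),\dots,Y_v(h_m)$ can be labelled so that it is regular.*

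*Proof* Take three terms $X,X',X''$ in order, and a node $u$ common to them. Let $\eta\le\eta'\le\eta''$ be the heads of $u$, and let $A,A',A''$ be its sets of primary children. Then $J=A\setminus A'$. Write $\eta'=\lambda\eta+(1-\lambda)\eta''$ with $0\le\lambda\le1$, and put $\phi_c=\pi_c-\sigma_c$.

Suppose that $c\in J$ and $X\cap T_c=X''\cap T_c=Y$. Since $c\notin A'$, the value $\sigma_c(\eta')$ is finite. By Claim 4.2, $\sigma_c$ is then affine on $[\eta,\eta'']$. The convex function $g^p_c\,\square\,F_Y$ is at least $\pi_c$ everywhere, and it equals $\pi_c$ at $\eta$ and $\eta''$. So $\phi_c$ is finite at all three heads, and

$$\phi_c(\eta')\le\lambda\phi_c(\eta)+(1-\lambda)\phi_c(\eta'').\tag{16}$$

*Proving (R1).* Here $A=A''$, and (16) holds for all $c\in J$. The set $A$ is at least as good as $A\setminus J$ at both $\eta$ and $\eta''$. Thus

$$\kappa_u(A)-\kappa_u(A\setminus J)+\sum_{c\in J}\phi_c\le0$$

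at these two heads. By (16), the same holds at $\eta'$.

We have $A\setminus J\subseteq A'$ and $J\cap A'=\emptyset$. Since $K$ is concave and demands are nonnegative,

$$\kappa_u(A'\cup J)-\kappa_u(A')\le\kappa_u(A)-\kappa_u(A\setminus J).$$

Together these inequalities give $\Phi_u(A'\cup J,\eta')\le\Phi_u(A',\eta')$. As $A'$ is a minimizer of largest cardinality, $J=\emptyset$.

*Proving (R2).* If $q=2^\Delta$, label each node by its set of primary children. Equal labels then force $J=\emptyset$.

Otherwise $q=NE$, and we label each node by a row that attains its tank cost. Suppose that $u$ has label $k$ in all three terms, and that some $c\in J$ has $X\cap T_c=X''\cap T_c$. Put $\theta=\omega_u\beta_kW_c$. Row $k$ bounds $K$ from above on $[0,DE]$, so

$$\kappa_u(A\setminus\{c\})\le\kappa_u(A)+\theta.$$

Optimality of $A$ gives $\phi_c(\eta)\le\theta$. Likewise $\phi_c(\eta'')\le\theta$, and hence $\phi_c(\eta')\le\theta$ by (16). Row $k$ also gives

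$$\kappa_u(A'\cup\{c\})\le\kappa_u(A')-\theta.$$

So $A'\cup\{c\}$ is a minimizer at $\eta'$ that is larger than $A'$, a contradiction. □

*Proof of Proposition 4* By Claim 4.3 and Proposition 3, $Y_v(h)$ takes at most $n^{3+\log_2q}$ values in each stage. Claim 4.2 bounds the number of stages. The configurations so obtained attain $F_v$ wherever it is finite. □

### 5.3 Proof of Theorem 1

*(a)* Compute (11), (12), (14) and the functions $\pi_c$ from the leaves upwards. Store each function as a list of maximal linear pieces. By (15) and Proposition 4, each $F_v$ and $\pi_v$ is the lower envelope of

$$s=O(NP^2\,n^{6+\log_2q})$$

segments and half-lines. By (F2) it has $O(s\log s)$ pieces.

To compute $\pi_c$, apply $g^p_c\,\square$ to the closure of each piece of $F_c$ and take the lower envelope. Each piece yields at most $NP+1$ pieces. Taking closures is harmless because $F_c$ is lower semicontinuous. In (14), the inner minima and the sums are computed by merging lists, and the outer minimum is computed by (F2). The total is $sN^{O(1)}$ operations.

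The numbers remain short. The epigraph of each $F_Y$ is a projection of a polyhedron of encoding length $N^{O(1)}$, so its vertices and edge lines have length $N^{O(1)}$, uniformly in $Y$. Every piece of $F_v$ lies on one of these lines. Every endpoint of a piece has the abscissa of such a vertex or of a crossing of two such lines. Thus the stored $F_v$ have coefficients of length $N^{O(1)}$, whatever the depth of $v$. The same holds for $\pi_v$, $G_v$ and $\sigma_v$. The intermediate numbers at a node come from translating such lines, adding $O(n)$ of them and intersecting pairs, so they too have polynomial length.

If $\sum_{c\in C_0}\pi_c(h_0)=+\infty$, the current pump choice is infeasible. Otherwise a design is recovered from the source downwards, by choosing minimizers in (14) and in each operation $\square$. Taking the best of the $2^r$ pump choices proves (a).

*(b)* Fix $f$ and the choices in (5). The corresponding designs, if there are any, form the sum of a polytope and the cone of nonnegative $\tau$-directions. The vertices of this polytope have length $N^{O(1)}$, and the cone is the same in every case. Hence $\mathcal P$ is a polyhedron generated by points and rays of length $N^{O(1)}$.

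For a rational polyhedron with such a known bound, exact separation and exact linear optimization reduce to each other in polynomial time [14, Lemma 6.2.4 and Theorem 6.4.9]. So (b) follows from (a). □

## 6. General tables and pumps

### 6.1 Hardness

Unless P = NP, concavity cannot be dropped from Theorem 1, and the factor $2^r$ cannot be replaced by a polynomial. Both reductions are from Subset Sum [15]: given positive integers $w_1,\dots,w_m$ and $b\le\sum_iw_i$, decide whether some of the $w_i$ sum to $b$.

**Proposition 5** *Linear optimization over $\mathcal P$ is NP-hard in each of the following cases.*

*(a) There are no pumps, and $K$ is any fixed continuous nonconcave function on $[0,\infty)$ with finitely many rational linear pieces. For one such table with three rows, minimizing the actual cost is already NP-hard.*

*(b) The tree is a path, $K=0$ and $PP_{min}=PP_{max}=1$.*

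*Proof* (a) At some $d^*>0$ the slope of $K$ rises from $\beta$ to $\beta'$. Let $\beta_1$ be the first slope of $K$. Choose a rational $\delta>0$ such that $\delta\sum_iw_i$ is less than the length of every piece.

Give the source one child, of demand $d^*-\delta b$. Attach to this child $m$ leaves of demands $\delta w_i$. Use one diameter, and place the source so high and the leaves so low that every configuration is feasible. Minimize

$$\sum_v\tau_v+\Big(\frac{\beta+\beta'}2-\beta_1\Big)\sum_i\delta w_if_i.$$

If the secondary leaves have total weight $z$, the value is a constant plus

$$K(d^*+\delta(z-b))-K(d^*)-\frac{\beta+\beta'}2\,\delta(z-b)=\frac{\beta'-\beta}2\,\delta\,|z-b|.$$

The optimum therefore decides Subset Sum.

For slopes $2,1,3$ on $[0,1]$, $[1,2]$, $[2,\infty)$, the terms in $f_i$ vanish. The pipe cost is constant, so the objective is then the actual cost up to a constant.

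(b) Sort so that $w_1\le\dots\le w_m$. Take a path of $m$ links with demands chosen so that $W_i=1/w_i$. The head gained per unit power is inversely proportional to the flow, so $\mu^p_i=w_i$ in suitable units.

Use one diameter. Choose the elevations so that, when all links are primary, only the last pressure constraint matters and it reads $\sum_iw_ip^p_i\ge b$. The minimum of $\sum_iw_ip^p_i+(b+1)(1-f_m)$ is then $b$ exactly when the Subset Sum instance is solvable. □

By the equivalence in [14], separation is also NP-hard in these cases. Part (a) also explains why $\mathcal P$ uses $\tau$ in place of the row variables $e,z$ of model 4. Prices on those variables could express a nonconcave table.

### 6.2 Approximation

The actual cost can still be approximated in both cases. The method is the cost rounding familiar from knapsack problems [16].

**Proposition 6** *Let $K$ be nonnegative and nondecreasing, possibly $+\infty$ above a largest capacity, and let $PP_{min}$ be arbitrary. If a design exists, then one of cost at most $(1+\varepsilon)$ times the least cost $OPT$ can be found in time polynomial in $N$ and $1/\varepsilon$. It satisfies all the constraints exactly.*

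*Proof* Fix a unit $\delta\ge0$ and put $B=\lceil4n/\varepsilon\rceil+2n$. Each of the $n$ links and $n$ nodes is allotted a nonnegative whole number of units, and its cost may not exceed that number times $\delta$. We find a design with the least total allotment, provided that this total is at most $B$.

For $b\le B$ and each type $*\in\{p,s\}$, define the following quantities, with value $+\infty$ when no solution exists.

- $\lambda^*_v(b)$ is the least headloss of link $v$ using at most $b$ units. It is found by two linear programs, one for each case of (5).
- $Q^*_v(b)$ is the least head at $v$ for which $T_v$ can be built with at most $b$ units.
- $R^*_v(b)=\min_{0\le j\le b}[\lambda^*_v(j)+Q^*_v(b-j)]$ is the least inlet head for link $v$ together with $T_v$.

Consider a primary node $v$ with head $h\ge a_v$. With $j$ units, a child $c$ can be primary exactly when $R^p_c(j)\le h$. It can be secondary exactly when $R^s_c(j)\le\min\{E_v+t_{max},h-PR_v\}$. So only the heads $a_v$, $R^p_c(j)$ and $R^s_c(j)+PR_v$ need to be tried.

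For each such head, process the children one at a time. For every total $b'\le B$, record the least demand $d$ left to the tank at $v$. Since $K$ is nondecreasing, $b$ units suffice exactly when $K(d)\le(b-b')\delta$ for some recorded pair $(b',d)$ with $b'\le b$. This gives $Q^p_v$.

For $Q^s_v$, all children are secondary and $d=0$. The test is $R^s_c(j)\le h$, and the heads to try are $a_v$ and the values $R^s_c(j)\ge a_v$. The whole computation takes polynomial time.

The value $OPT$ is attained at a vertex of a polyhedron of polynomial encoding length. It is therefore 0 or lies between $2^{-M}$ and $2^M$, for a computable $M=N^{O(1)}$. Run the procedure with $\delta=\varepsilon U/(4n)$, for $U=0$ and for every power of two $U$ in this range. Return the cheapest design found.

If $OPT=0$, the run with $U=0$ is exact. Otherwise some run has $OPT\le U\le2\,OPT$. Rounding up the costs of an optimal design then needs at most $OPT/\delta+2n\le B$ units. The design found in this run costs at most $OPT+2n\delta\le(1+\varepsilon)OPT$. □

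## 7. Conclusion

The tightness results of [5] concern single blocks of the design model. For concave tank costs, we merged these blocks into one explicit tight formulation and then treated the hull of the complete model. If pumps have no minimum size, and either the table or the degree is bounded, both optimization and separation over this hull take polynomial time. Without the bound on the table or the degree, they take quasi-polynomial time. Nonconcave tables and minimum pump sizes each make linear optimization NP-hard, although the least cost remains approximable for nonnegative nondecreasing tables.

These results are theoretical. The worst-case exponents are large, and no running times have been measured. Two questions remain open: whether the dependence of the exponent on $q$ can be removed, and whether $\mathcal P$ has an extended formulation of polynomial size in the tractable cases.

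## References

[1] Yates D F, Templeman A B and Boffey T B 1984 The computational complexity of the problem of determining least capital cost designs for water supply networks. *Engineering Optimization* 7(2): 143–155

[2] Alperovits E and Shamir U 1977 Design of optimal water distribution systems. *Water Resources Research* 13(6): 885–900

[3] Hooda N and Damani O 2017 A system for optimal design of pressure constrained branched piped water networks. *Procedia Engineering* 186: 349–356

[4] Hooda N and Damani O 2017 Inclusion of tank configurations as a variable in the cost optimization of branched piped-water networks. *Drinking Water Engineering and Science* 10(1): 39–44

[5] Hooda N, Mahajan A and Damani O 2019 A series of ILP models for the optimization of water distribution networks. *Sādhanā* 44

[6] Balakrishnan A, Magnanti T L and Wong R T 1995 A decomposition algorithm for local access telecommunications network expansion planning. *Operations Research* 43(1): 58–76

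[7] Kolmogorov V, Pock T and Rolinek M 2016 Total variation on a tree. *SIAM Journal on Imaging Sciences* 9(2): 605–636

[8] Bhathena A, Fattahi S, Gómez A and Küçükyavuz S 2024 A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178

[9] Del Pia A and Khajavirad A 2026 Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595

[10] Carlson J and Eppstein D 2005 The weighted maximum-mean subtree and other bicriterion subtree problems. arXiv:cs/0503023

[11] Martin R K, Rardin R L and Campbell B A 1990 Polyhedral characterization of discrete dynamic programming. *Operations Research* 38(1): 127–138

[12] Sharir M and Agarwal P K 1995 *Davenport–Schinzel sequences and their geometric applications*. Cambridge University Press

[13] Topkis D M 1978 Minimizing a submodular function on a lattice. *Operations Research* 26(2): 305–321

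[14] Grötschel M, Lovász L and Schrijver A 1988 *Geometric algorithms and combinatorial optimization*. Springer

[15] Garey M R and Johnson D S 1979 *Computers and intractability: a guide to the theory of NP-completeness*. Freeman

[16] Ibarra O H and Kim C E 1975 Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4): 463–468
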